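# Polynomial-Size Neural Causal Models Beyond Markov Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural causal models are used to bound causal effects over a Markov equivalence class, on the premise that every graph in the class can fit the data. The usual proof needs networks of unbounded size. We determine which equivalence holds when size is polynomial in the dimension of the variables. For causal diagrams with arbitrary hidden confounding, we give a path criterion for when every model on one diagram can be refitted on another. By this criterion, two diagrams are equivalent exactly when they have the same confounded sets and the same *essential* edges, which include all unconfounded edges. The criterion is sound unconditionally. It is complete under one-way functions when confounders do not overlap, and under a stronger hardness assumption in general. Without any hardness assumption, we prove that almost every model with black-box mechanisms and long outputs needs exponential size on each diagram that fails the criterion. For DAGs, Markov equivalence survives the size bound if and only if one-way functions do not exist, and we characterize the subsets of a class that can remain feasible.

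## 1 Introduction

A causal generative model assigns one network to each variable of a causal diagram and simulates an intervention by replacing some of the networks [23]. The diagram is rarely known. Ejaz, Pan, Yang and Bareinboim [6] therefore let a mask select it from a Markov equivalence class, and optimize a query over all masks that fit the data. They prove that this recovers the optimal bounds over the class. Their expressiveness argument allows a network to store an arbitrary table, which for images or expression profiles is exponentially large. This paper asks: which diagrams are indistinguishable to networks of feasible size?

Consider a cell state $X$ and an image $Y$ of the cell. The diagrams $X\to Y$, $X\leftarrow Y$ and $X\leftrightarrow Y$ allow the same distributions, but they call for different computations. The first renders an image from a state. The second must recover a state from an image. The third produces both from a common seed. If nature computes efficiently, a diagram that forces an infeasible computation is refuted, although it violates no independence constraint.

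For two variables this asymmetry is known (Sec. 2.1). We find the equivalence relation that it induces on all diagrams, which is the counterpart of the Verma–Pearl theorem [22] for polynomial-size models. We make three contributions.

1. We give a polynomial-time criterion for when one diagram can simulate another, with arbitrary hidden confounders. We prove it sound and, under stated hardness assumptions, complete (Thm. 1). We then describe the equivalence classes (Thm. 2). Only certain edges between confounded variables can vary within a class.
2. We prove that the separating models are typical. For almost every choice of black-box mechanisms with long outputs, all diagrams that fail the criterion need exponential size (Thm. 3). This result is unconditional.
3. For the setting of [6], we show that every mask remains feasible if and only if one-way functions do not exist (Thm. 4), and we characterize the possible sets of feasible masks (Thm. 5).

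Proofs are in Appendix B.

## 2 Background and Problem Statement

### 2.1 Related work

**Equivalence of diagrams.** Two DAGs allow the same distributions if and only if they share adjacencies and unshielded colliders [22]. With hidden variables, diagrams also impose inequality constraints [7], and Evans [8] describes the equivalence question as an important open problem. Ansanelli et al. [2] show that the diagrams used here carry all the structure that interventions can reveal. We solve the version of the equivalence problem with bounded size. We do not address the unbounded version.

**Asymmetry of cause and effect.** Additive noise [18], description length [15], Bayesian priors [5] and training time [20] have all been used to orient edges. Janzing [14] observed that anticausal conditionals can be computationally harder than causal ones. Related asymmetries appear for usable information [24], language models [17] and posterior sampling [11]. The equivalence between hard conditional sampling and one-way functions is due to Impagliazzo and Luby [13], and Thm. 4 follows quickly from it. The characterizations in Thms. 1–3 and 5 are, to our knowledge, new.

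**Techniques.** We use Finner's inequality [9], which Renou et al. [19] applied to networks with independent sources. We also use presampling of random functions [21, 10, 3].

### 2.2 Preliminaries

**Notation.** $\mathbf V$ is a fixed set of $n$ observed variables. We write $d$ for total variation distance, so $1-d(P,Q)=\sum_y\min\{P(y),Q(y)\}$. Distributions, circuits and models come in families indexed by a dimension $\lambda$, which ranges over an infinite set of integers. Graphs do not depend on $\lambda$. *Negligible* means $\lambda^{-\omega(1)}$.

**Causal diagrams [7].** A *diagram* $\mathcal G$ is a DAG on $\mathbf V$ together with exogenous variables $U$, each with a nonempty set of children $\mathrm{Ch}(U)\subseteq\mathbf V$. Every observed variable has an exogenous parent. No set $\mathrm{Ch}(U)$ is contained in another, since two such variables can be merged. $\mathrm{Pa}_{\mathcal G}(V)$ denotes the observed parents of $V$.

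A *face* is a subset of some $\mathrm{Ch}(U)$. A two-element face is a bidirected edge, and a directed edge whose endpoints form a face is a *bow*. A diagram is *quasi-Markovian* if the sets $\mathrm{Ch}(U)$ are disjoint. We call it simply a DAG if they are singletons. We identify a CPDAG $\mathcal E$ with its class of DAGs.

**Neural causal models [23].** In an NCM on $\mathcal G$, the exogenous variables are independent uniform bit strings. Each observed variable is a bit string computed by a network from its observed and exogenous parents. The *size* is the total number of wires when the networks are written as Boolean circuits. Finite-precision feed-forward or attention networks and circuits simulate each other with polynomial overhead, and weight sharing saves at most a factor $n$. A masked NCM [6] with an acyclic mask is an NCM on the DAG of that mask.

**Hardness assumptions.** We use two.

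- **(OWF)** Some polynomial-size family $f$ is *one-way*: for uniform $x$, every polynomial-size circuit finds a preimage of $f(x)$ with negligible probability. Because the index set is arbitrary, this is the non-uniform, infinitely-often version.
- **(UT)** *Unpredictable tuples* exist. For every $m$ there are polynomial-size functions $F_1,\dots,F_m$ of a uniform $\lambda$-bit seed $r$ such that, for each $j$, every polynomial-size circuit computes $F_j(r)$ from the other $m-1$ values with probability at most $2^{-\lambda+o(\lambda)}$.

UT is a strong assumption. The natural candidate for $F_j(r)$ is a cryptographic hash of $(j,r)$, and UT holds when the hash is a random oracle (App. B.3).

**Definition 1 (Neural equivalence).** *A family $P$* fits *a diagram $\mathcal H$ if, for every $c$, some polynomial-size NCM on $\mathcal H$ is within distance $\lambda^{-c}$ of $P$ for all large $\lambda$. It is* $\gamma$-far *from $\mathcal H$ if every polynomial-size NCM on $\mathcal H$ is at distance at least $\gamma-o(1)$. We say that $\mathcal H$* simulates *$\mathcal G$ if every family that fits $\mathcal G$ fits $\mathcal H$. Two diagrams are* neurally equivalent *if each simulates the other.*

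## 3 A Graphical Criterion for Neural Equivalence

### 3.1 Recomputing mechanisms

There is a simple way to move a model from $\mathcal G$ to $\mathcal H$. When a variable loses a parent, it recomputes that parent. It continues upstream until it reaches values that $\mathcal H$ supplies. To do so, it needs the noise of every mechanism that it reruns.

**Definition 2 (Recomputation criterion).** *For an exogenous variable $U$ of $\mathcal G$, let $\mathbf R(U)$ be the set of $V\in\mathbf V$ such that $\mathcal G$ has a directed path from $U$ to $V$ that avoids $\mathrm{Pa}_{\mathcal H}(V)$. We write $\mathcal G\preceq\mathcal H$ if every $\mathbf R(U)$ is a face of $\mathcal H$.*

Checking this takes one graph search per variable. A model on $\mathcal H$ has many other options. It could sample posteriors, assemble a seed from several confounders, or hide messages in its observed values. Our main theorem says that in general none of these adds anything to recomputation.

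**Theorem 1 (Soundness and completeness).**

*(a) If $\mathcal G\preceq\mathcal H$, every NCM of size $s$ on $\mathcal G$ has the same observational distribution as some NCM of size $O(ns)$ on $\mathcal H$.*

*(b) Assume OWF. A quasi-Markovian diagram $\mathcal H$ simulates an arbitrary diagram $\mathcal G$ if and only if $\mathcal G\preceq\mathcal H$.*

*(c) Assume UT. For all diagrams, $\mathcal H$ simulates $\mathcal G$ if and only if $\mathcal G\preceq\mathcal H$. Moreover, if $\mathcal G$ has $k$ exogenous variables, one polynomial-size NCM on $\mathcal G$ is $2^{-k}$-far from every $\mathcal H$ with $\mathcal G\not\preceq\mathcal H$.*

For two DAGs, $\mathcal G\preceq\mathcal H$ says that $\mathcal G$ is a subgraph of $\mathcal H$. In the example of Sec. 1, the two directions are incomparable, and $X\leftrightarrow Y$ lies strictly above both.

### 3.2 The equivalence classes

**Definition 3 (Essential edge).** *An edge between observed variables is* essential *if it lies on a chordless directed path that starts at an exogenous variable. Chordless means that no edge joins two non-consecutive vertices of the path, including its exogenous vertex.*

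Every edge that is not a bow is essential. A bow $X\to Y$ on two variables is not essential, because $Y$ can recompute $X$ from their shared noise. It becomes essential when an instrument $Z\to X$ is added.

**Theorem 2 (Equivalence classes).** *We have $\mathcal G\preceq\mathcal H$ and $\mathcal H\preceq\mathcal G$ if and only if the two diagrams have the same faces and the same essential edges. Under UT, this characterizes neural equivalence. Under OWF alone, neurally equivalent diagrams have the same bidirected edges and the same directed edges apart from bows.*

A class therefore records every confounded set. It distinguishes, for instance, one common cause of three variables from three pairwise common causes. Up to inessential bows, it records all the structure that interventions could reveal [2].

## 4 Identification from Observational Data

### 4.1 Almost every model separates its diagram

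Completeness of d-separation matters because almost all parameters are faithful [16]. We prove an analogous statement for Def. 2.

Let $\mathcal G$ have $k$ exogenous variables of $\lambda$ bits each. Give each observed variable $(k+1)\lambda$ bits, so that it is longer than the total noise. Draw the mechanisms $f=(f_V)$ as independent, uniformly random functions, and let $P_f$ be the observational distribution. An NCM is *$f$-aided* if its networks may contain gates that evaluate any $f_V$. The true model is $f$-aided and has size $O(\lambda)$. A competitor may call all the true mechanisms, and its wiring may depend arbitrarily on $f$.

**Theorem 3 (Generic completeness).** *Let $c=1/(8n^3)$. For large $\lambda$, the following holds with probability at least $1-2^{-\lambda}$ over $f$, simultaneously for all diagrams $\mathcal H$.*

- *If $\mathcal G\preceq\mathcal H$, an $f$-aided NCM of size $O(\lambda)$ on $\mathcal H$ generates $P_f$ exactly.*
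- *Otherwise, every $f$-aided NCM of size at most $2^{c\lambda}$ on $\mathcal H$ is at distance at least $1-2^{-c\lambda}$ from $P_f$.*

In particular, Def. 2 is unconditionally complete for methods that treat the given mechanisms as black boxes.

### 4.2 Sample complexity

Call $P$ *computationally faithful* to $\mathcal G$, with gap $\gamma>0$, if a polynomial-size NCM on $\mathcal G$ generates it and it is $\gamma$-far from every $\mathcal H$ with $\mathcal G\not\preceq\mathcal H$. Thm. 1(c) gives such a family for every diagram, and Thm. 3 gives the $f$-aided analogue. As with ordinary faithfulness, the true diagram is then a least diagram that fits.

**Corollary 1 (Recovering the diagram).** *Suppose $P$ is computationally faithful to $\mathcal G$, with a known gap $\gamma$ and a known polynomial bound $s\ge\lambda$ on the size of its NCM. Then $O(s\log s)$ observational samples determine the faces and essential edges of $\mathcal G$ with probability $1-o(1)$. The constant depends only on $n$ and $\gamma$.*

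The estimator uses exhaustive search. We make no claim about efficient training.

## 5 Consequences for Bounds from a CPDAG

We return to DAGs. The next result shows that, for ordinary networks, a hardness assumption cannot be avoided.

**Theorem 4 (Dichotomy).** *If OWF fails, all Markov equivalent DAGs are neurally equivalent. If OWF holds, no two distinct DAGs are.*

In the second case, a polynomial-size masked NCM may have access to only part of the class. That part is constrained. If a distribution fits the complete DAGs with orders $(1,2,3)$ and $(2,3,1)$, it also fits $(2,1,3)$, because each initial segment of this order is an initial segment of one of the other two. The following rule generalizes this, and it is the only constraint.

**Definition 4 (Closed set of DAGs).** *A set $\mathcal S\subseteq\mathcal E$ is* closed *if it contains every $\mathcal H\in\mathcal E$ with the following property: for each variable $V$, the non-descendants of $V$ in $\mathcal H$ form an ancestral set in some DAG of $\mathcal S$. Here $V$ counts as its own descendant.*

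**Theorem 5 (Feasible masks).** *Assume OWF, and let $\mathcal S\subseteq\mathcal E$ be nonempty. Some family of distributions that are Markov and faithful to $\mathcal E$ fits exactly the members $\mathcal S$ of $\mathcal E$ if and only if $\mathcal S$ is closed. The family can be taken $1$-far from the other members. It can be obtained from any fixed faithful distribution on finite domains by appending independent coordinates to the variables.*

Every singleton is closed. So the interval returned by a polynomial-size masked NCM can be strictly narrower than the optimal bound of [6], even for a binary treatment and outcome.

**Example 1.** Assume OWF, so that a length-doubling pseudorandom generator exists [12]. Let $X$ be a fair bit and $Z=(X',T)$. Here $X'$ is $X$ flipped with probability $1/8$, and $T$ is pseudorandom if $X=1$ and uniform if $X=0$. Let $Y$ be $X'$ flipped with probability $1/8$. The CPDAG is $X-Z-Y$, and the optimal bound on $P(Y=1\mid do(X=1))$ is $[1/2,\,25/32]$.

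The string $T$ determines $X$ up to negligible error. In an NCM with $Z\to X$ at distance $\varepsilon$, the network of $X$ therefore predicts $X$ from $Z$ with error at most $2\varepsilon+o(1)$. By pseudorandomness, a polynomial-size network errs with probability at least $1/8-o(1)$. Hence $\varepsilon\ge1/16-o(1)$. Only $X\to Z\to Y$ remains feasible, and as the tolerance for misfit vanishes, the interval shrinks to the true value $25/32$.

## 6 Conclusions

We characterized simulation and equivalence of causal diagrams for neural causal models of polynomial size (Thms. 1, 2). The characterization holds for almost every black-box model of the form in Sec. 4.1 (Thm. 3). Within a CPDAG, we determined which sets of masks can fit the data (Thms. 4, 5). The separating models are cryptographic or unstructured, so these results do not show that a particular scientific data set is computationally faithful. We leave open whether one-way functions alone give completeness when confounders overlap.

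# Appendices

## A Extended Background

**Fact 1 (Inversion [13]).** *Suppose OWF fails. For every polynomial-size $g$ and every $c$, there is a polynomial-size randomized circuit $I$ such that, for uniform $x$ and large $\lambda$, the pairs $(x,g(x))$ and $(I(g(x)),g(x))$ are within distance $\lambda^{-c}$.*

Otherwise the size needed for $I$ is superpolynomial along an infinite set of $\lambda$. The reduction of [13] works one $\lambda$ at a time and gives a one-way function on that set.

**Fact 2 (Finner [9]).** *Let events $E_1,\dots,E_m$ be determined by subsets of a collection of independent variables. If each variable belongs to at most $q$ of the subsets, then $\Pr(\bigcap_jE_j)\le\prod_j\Pr(E_j)^{1/q}$.*

**Fact 3 (CPDAGs [1]).** *A CPDAG has no partially directed cycle, and $A\to B-C$ implies $A\to C$. No DAG of the class has an unshielded collider inside a chain component, that is, a connected component of the undirected edges.*

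It follows that, in any DAG of the class, a connected subset of a chain component has a *unique source*, which is an ancestor of the whole subset. Indeed, a shortest path between two sources within the subset would contain an unshielded collider.

For an NCM on $\mathcal H$, write $C_V$ for the network of $V$ and $\ell_V$ for the noise that it reads. Its distribution is

$$Q(y)=\Pr\big[\,C_V(y_{\mathrm{Pa}_{\mathcal H}(V)},\ell_V)=y_V\text{ for all }V\,\big].\tag{1}$$

For fixed $y$, the event for $V$ depends only on $\ell_V$.

## B Further Results and Proofs

### B.1 Proof of Theorem 1

Let $\mathbf A(V)$ consist of $V$ and all observed variables that have a directed path to $V$ in $\mathcal G$ avoiding $\mathrm{Pa}_{\mathcal H}(V)$. Then $V\in\mathbf R(U)$ if and only if $U$ has a child in $\mathbf A(V)$.

**Part (a).** Store the bits of each $U$ in an exogenous variable of $\mathcal H$ whose children include $\mathbf R(U)$. The new network of $V$ reruns the mechanisms of $\mathbf A(V)$ in a topological order of $\mathcal G$. Their observed inputs lie in $\mathbf A(V)\cup\mathrm{Pa}_{\mathcal H}(V)$, and $V$ can read their exogenous inputs. By induction along a topological order of $\mathcal H$, each variable takes its original value for every value of the noise. Each mechanism is copied at most $n$ times. This also proves the "if" directions of (b) and (c). ∎

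**Lemma 1.** *Assume OWF, and suppose $\mathcal H$ simulates $\mathcal G$. Distinct variables $V,W$ form a face of $\mathcal H$ in each of these cases:*

*(i) they form a face of $\mathcal G$;*

*(ii) $\mathcal G$ has a directed path from $W$ to $V$ that avoids $\mathrm{Pa}_{\mathcal H}(V)$.*

*Proof.* Let $f$ be one-way and $x$ uniform. In case (i), name the variables so that $W\notin\mathrm{Pa}_{\mathcal H}(V)$, and let $W$ output $x$ and $V$ output $f(x)$. In case (ii), let $W$ output $x$ and the rest of the path output $f(x)$. All other variables are constant. This defines a polynomial-size NCM on $\mathcal G$, with output $y(x)$ and law $P$. In $y(x)$, the $\mathcal H$-parents of $V$ are constant, and those of $W$ are constant or equal to $f(x)$.

Suppose $\{V,W\}$ is not a face of $\mathcal H$, and let $Q$ come from a polynomial-size NCM on $\mathcal H$. Let $\alpha$ be the output law of $C_V$ on its constant input. Let $\beta(\cdot\mid t)$ be the output law of $C_W$ on the input determined by $f(x)=t$. The two networks read independent noise, so (1) gives

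$$Q(y(x))\le\alpha(f(x))\,\beta(x\mid f(x)).$$

Put $\kappa(t)=\beta(f^{-1}(t)\mid t)$. By one-wayness, $\nu=\mathbb E\,\kappa(f(x))$ is negligible. The set $\{y(x):\kappa(f(x))\le\sqrt\nu\}$ has $P$-probability at least $1-\sqrt\nu$, by Markov's inequality. Its $Q$-probability is at most $\sum_t\alpha(t)\sqrt\nu=\sqrt\nu$. So $P$ is $1$-far from $\mathcal H$, a contradiction. ∎

**Part (b).** In a quasi-Markovian $\mathcal H$, forming a face is an equivalence relation on variables, and its classes are faces. By Lemma 1(i), $\mathrm{Ch}(U)$ lies in one class. By Lemma 1(ii), all of $\mathbf R(U)$ lies in that class. ∎

**Part (c).** Index an unpredictable tuple $(F_\pi)$ by the directed paths $\pi$ of $\mathcal G$ from an exogenous to an observed variable. Each $U$ holds a seed $r_U$ and a fair bit that says whether it is *active*. Each observed variable has one slot for every path through it. If $\pi$ starts at $U$, its first observed vertex writes $F_\pi(r_U)$ in that slot when $U$ is active, and a blank otherwise. Later vertices copy the slot from their predecessor on $\pi$. Call the resulting law $P$.

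Suppose $\mathbf R=\mathbf R(U)$ is not a face of $\mathcal H$, and let $m=|\mathbf R|\ge2$. With probability $2^{-k}$, only $U$ is active. Let $y(r)$ be the output in that case when $r_U=r$. For a polynomial-size NCM on $\mathcal H$ and $V\in\mathbf R$, set

$$p_V(r)=\Pr\big[\,C_V(y(r)_{\mathrm{Pa}_{\mathcal H}(V)},\ell_V)=y(r)_V\,\big].$$

Choose a path $\pi$ from $U$ to $V$ that avoids $\mathrm{Pa}_{\mathcal H}(V)$. The required output of $C_V$ contains $F_\pi(r)$, while its input is assembled from the other members of the tuple. By UT, $\sum_rp_V(r)\le2^{o(\lambda)}$.

Each exogenous variable of $\mathcal H$ is read by at most $m-1$ members of $\mathbf R$. So (1) and Fact 2 give $Q(y(r))\le\prod_{V\in\mathbf R}p_V(r)^{1/(m-1)}$. Using $\min\{a,b\}\le a^{1/m}b^{(m-1)/m}$ and then the AM–GM inequality,

$$\sum_r\min\{2^{-\lambda},Q(y(r))\}\le2^{-\lambda/m}\sum_r\frac1m\sum_{V\in\mathbf R}p_V(r)\le2^{-\lambda/m+o(\lambda)}.$$

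The other activity patterns contribute at most $1-2^{-k}$ to $1-d(P,Q)$. Hence $d(P,Q)\ge2^{-k}-o(1)$. ∎

### B.2 Proof of Theorem 2

Suppose the faces and essential edges agree. Take a directed path of $\mathcal G$ from $U$ to some $V\notin\mathrm{Ch}(U)$. A shortest such path within its vertices is chordless. The last edge of that path is essential, so it belongs to $\mathcal H$. The original path therefore meets $\mathrm{Pa}_{\mathcal H}(V)$. Thus $\mathbf R(U)=\mathrm{Ch}(U)$ and $\mathcal G\preceq\mathcal H$. The other direction is symmetric.

Conversely, suppose $\mathcal G\preceq\mathcal H$ and $\mathcal H\preceq\mathcal G$. Since $\mathrm{Ch}(U)\subseteq\mathbf R(U)$, the faces agree. We may identify the exogenous variables of the two diagrams, which correspond to the maximal faces. Maximality gives $\mathbf R(U)=\mathrm{Ch}(U)$.

Fix $U$. Call $\mathbf W\subseteq\mathbf V$ *rooted* if each member is a child of $U$ or has a parent in $\mathbf W$. By acyclicity, this means that each member is reachable from $U$ inside $\mathbf W$. Let $\mathbf W$ be rooted in $\mathcal G$ and let $V\in\mathbf W\setminus\mathrm{Ch}(U)$. As $V\notin\mathbf R(U)$, a path from $U$ to $V$ inside $\mathbf W$ meets $\mathrm{Pa}_{\mathcal H}(V)$. So $\mathbf W$ is rooted in $\mathcal H$. By symmetry, the two diagrams have the same rooted sets.

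Now $U\to V_1\to\dots\to V_r$ is a chordless path if and only if the rooted subsets of $\{V_1,\dots,V_r\}$ are exactly its initial segments. The forward direction is immediate. For the reverse, take any directed path from $U$ to $V_r$ inside the set. Each of its prefixes is rooted, so the path is $V_1,\dots,V_r$. A chord would give a second such path. Hence the chordless paths, and the essential edges, agree. With Thm. 1(c), this gives the claim under UT.

Under OWF, Lemma 1(i) shows that neurally equivalent diagrams have the same bidirected edges. By Lemma 1(ii), a directed edge of one that is missing from the other is a bow. ∎

### B.3 Proof of Theorem 3

We first state presampling [21, 10, 3] in the form that we need.

**Lemma 2.** *Let $\mathcal B$ contain at least a $2^{-b}$ fraction of the functions between two finite sets, and let $T\ge1$. There is a partial function $\rho$ on at most $bT$ points, with an extension in $\mathcal B$, that has the following property. Any randomized algorithm making at most $T$ queries accepts a uniform extension of $\rho$ in $\mathcal B$ with at most twice the probability that it accepts a uniform extension of $\rho$.*

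*Proof.* Let $\delta(\rho)$ be the fraction of extensions of $\rho$ that lie in $\mathcal B$. Choose $\rho$ to maximize $\delta(\rho)2^{-|\rho|/T}$. Comparison with the empty function gives $|\rho|\le bT$. For an assignment $\sigma$ to at most $T$ further points, the ratio of its probabilities under the two distributions is $\delta(\rho\cup\sigma)/\delta(\rho)\le2$. Fix the algorithm's coins and sum over its accepting transcripts. ∎

The first claim of Thm. 3 follows from the proof of Thm. 1(a). For the second, put

$$N=2^\lambda,\qquad M=N^{k+1},\qquad S=\lfloor N^c\rfloor,\qquad J=\lceil\sqrt N\rceil .$$

Fix $\mathcal H$ and $U$ such that $\mathbf R=\mathbf R(U)$ is not a face of $\mathcal H$, and let $m=|\mathbf R|\ge2$. Fix the wiring of an $f$-aided NCM of size at most $S$ on $\mathcal H$, with law $Q_f$. View each network as an algorithm that makes at most $S$ queries to $f$ and remembers the answers, so that it never repeats a query.

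There are $2^{O(S\log S)}\le2^{S^2}$ such wirings over all diagrams. It therefore suffices to show that

$$\mathcal B=\{f:\ 1-d(P_f,Q_f)>N^{-c}\}$$

has density less than $2^{-b}$, where $b=2S^2$. Suppose it does not.

For $u\in[N]^k$ and $y\in[M]^n$, let $z_W(u,y)$ be the query to $f_W$ whose arguments are the values in $(u,y)$ of the $\mathcal G$-parents of $W$, observed and exogenous. The true output $y(u,f)$ is the unique $y$ with $f(z_W(u,y))=y_W$ for all $W$. We have

$$1-d(P_f,Q_f)\le\sum_u\min\{N^{-k},\,Q_f(y(u,f))\}.\tag{2}$$

The idea is that all members of $\mathbf R$ must put the same value $u_U$ into their queries. They share no common source, so this value must be predictable. Under the true model it is not.

**Step 1: a test of predictability.** A *schedule* $g_V$ is an injective partial map from $\mathbf V$ to $\{1,\dots,S\}$. There are at most $(S+1)^n$ schedules. Given $g_V$, a function $f'$, a vector $y$ and noise $\ell_V$, the *dry run* of $V$ executes $C_V$ on $(y_{\mathrm{Pa}_{\mathcal H}(V)},\ell_V)$. It answers query number $g_V(W)$ with $y_W$, and all other queries with $f'$.

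For $V\in\mathbf R$, fix a child $W_V$ of $U$ in $\mathbf A(V)$. The *guess* of the dry run is the $U$-argument of query number $g_V(W_V)$. It is undefined if that query does not exist or is not addressed to $f_{W_V}$.

Given $u$, the test computes $y=y(u,f)$. It forms $f'$ from $f$ by redrawing the values at the $n$ points $z_W(u,y)$. For every $V\in\mathbf R$ and every schedule, it performs $J$ dry runs with fresh noise. It accepts if some guess equals $u_U$. Let $\tau_f(u)$ be its acceptance probability.

By (1), both $\tau_f(u)$ and $Q_f(y(u,f))(1-\tau_f(u))$ are acceptance probabilities of algorithms that make at most

$$T=n+S+nJS(S+1)^n$$

queries to $f$.

**Step 2: presampling.** Take $\rho$ from Lemma 2. Call $u$ *fresh* if no point of $\rho$ equals $z_W(u,y)$ for any $W$ and $y$. Every point fixes at least one exogenous value, so at most a fraction $bT/N$ of all $u$ are not fresh. From (2) and $\min\{\alpha,\beta\}\le\alpha\tau+\beta(1-\tau)$,

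$$1-d(P_f,Q_f)\le\frac{bT}N+\underbrace{\sum_{u\text{ fresh}}N^{-k}\tau_f(u)}_{\Sigma_1}+\underbrace{\sum_{u\text{ fresh}}Q_f(y(u,f))\,(1-\tau_f(u))}_{\Sigma_2}.$$

Average over the extensions of $\rho$ in $\mathcal B$ and apply Lemma 2 to each term. This gives

$$N^{-c}<bT/N+2\,\mathbb E\Sigma_1+2\,\mathbb E\Sigma_2,\tag{3}$$

where $f$ is now a uniform extension of $\rho$.

For fresh $u$, computing $y$ reads $n$ distinct points outside $\rho$. So $y$ is uniform, and $f'$ is an independent uniform extension of $\rho$. The law of $(f',y)$ is thus the same for every fresh $u$. We may draw $(f',y)$ once, and for each $u$ obtain $f$ by writing $y_W$ into $f'$ at each point $z_W(u,y)$.

Given $(f',y)$, the at most $T$ guesses of the test do not depend on $u$. Hence $\mathbb E\Sigma_1\le T/N$.

**Step 3: runs that skip a query.** By (1), $Q_f(y)$ is the probability that each $C_V$, run with oracle $f$ on $y_{\mathrm{Pa}_{\mathcal H}(V)}$, outputs $y_V$. Call these the *real runs*. Say that they are *full* if each $V$ queries $z_W(u,y)$ for every $W\in\mathbf A(V)$.

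Suppose all outputs are correct but the run of some $V$ skips a member of $\mathbf A(V)$. Follow a directed path inside $\mathbf A(V)$ from that member to $V$, and let $W$ be its last skipped vertex. Then the run writes $y_W$, either as its output or as an argument of a query. Yet $W\notin\mathrm{Pa}_{\mathcal H}(V)$, and the run never queries $z_W$.

To bound this event, fix $V$, $W$, $u$, $f'$, the noise, and all coordinates of $y$ other than $y_W$. Consider the run of $V$ in which $f'$ is overwritten only at the points $z_{W'}$ where $W'$ is neither $W$ nor a $\mathcal G$-child of $W$. This run does not depend on $y_W$. It agrees with the real run up to the first query that equals $z_W$ or contains $y_W$. It writes at most $nS+1$ observed values, so the event has probability at most $(nS+1)/M$.

Summing over $V$, $W$ and $u$, runs that are not full contribute at most $n^2(nS+1)/N$ to $\mathbb E\Sigma_2$.

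**Step 4: full runs.** Condition on $(f',y)$ and fix a tuple $g=(g_V)_{V\in\mathbf V}$ of schedules. Let $E_u$ be the event, over the noise, that the real runs for $u$ are full and that each $g_V$ records exactly which points $z_W(u,y)$ are queried by $V$, and when.

On $E_u$, the real runs coincide with the dry runs for $g$, which do not depend on $u$. Query number $g_V(V)$ displays all exogenous parents of $V$, so the dry runs determine $u$. The events $E_u$ are therefore disjoint. On $E_u$, every $V\in\mathbf R$ guesses $u_U$.

Let $p_V(a)$ be the probability that the dry run of $V$ guesses $a$, and let $p(a)=\max_{V\in\mathbf R}p_V(a)$. Then $\sum_ap(a)\le m$. Since $\mathbf R$ is not a face, Fact 2 gives

$$\sum_{u\text{ fresh}:\ u_U=a}\Pr(E_u)\le\Pr[\text{every }V\in\mathbf R\text{ guesses }a]\le p(a)^{m/(m-1)}.$$

The test uses independent noise, and when $u_U=a$ it rejects with probability at most $e^{-Jp(a)}$. As $t^{\theta}e^{-t}\le1$ for $t\ge0$ and $0<\theta\le1$, the tuple $g$ contributes at most

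$$\sum_ap(a)\cdot p(a)^{1/(m-1)}e^{-Jp(a)}\le mJ^{-1/(m-1)}\le nJ^{-1/n}.$$

There are at most $(S+1)^{n^2}$ tuples. The right side of (3) is therefore at most

$$\frac{(b+2)T+2n^2(nS+1)}N+2n(S+1)^{n^2}J^{-1/n}=O\big(N^{-3/(8n)}\big).$$

Since $c<3/(8n)$, this contradicts (3) for large $\lambda$. ∎

**Remark (UT for a random oracle).** Let the $F_j$ be random functions with $\lambda$-bit outputs. Fix a predictor of size $S\ge\lambda$ with oracle gates, and put $T=S+m$ and $b=2S^2$. Under a uniform extension of any $\rho$ on $bT$ points, the predictor succeeds only if the seed occurs in $\rho$, or it queries the seed, or it guesses an unread value. This has probability at most $(bT+S+1)2^{-\lambda}$. By Lemma 2, its success probability exceeds twice this bound for less than a $2^{-b}$ fraction of oracles. A union bound gives success probability $O(S^32^{-\lambda})$ for all predictors of size $S$, except with probability $2^{-S^2}$.

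### B.4 Proof of Corollary 1

Let $s'=O(ns)$ be the size bound of Thm. 1(a). Over all diagrams there are $K=2^{O(s\log s)}$ NCMs of size at most $s'$, and one of them generates $P$. With $t$ samples, the minimum-distance estimator over $K$ candidates that include the truth has error $O(\sqrt{\log(K/\eta)/t})$ with probability $1-\eta$ [4]. So $O(s\log s)$ samples give $\hat Q$ with $d(\hat Q,P)\le\gamma/3$ with probability $1-o(1)$.

For large $\lambda$, the diagrams with an NCM of size at most $s'$ within $\gamma/3$ of $\hat Q$ are then exactly $\{\mathcal H:\mathcal G\preceq\mathcal H\}$. Output any $\mathcal G'$ for which $\{\mathcal H:\mathcal G'\preceq\mathcal H\}$ is this set. Since $\preceq$ is reflexive, $\mathcal G\preceq\mathcal G'$ and $\mathcal G'\preceq\mathcal G$. Now apply Thm. 2. ∎

### B.5 Proofs of Theorems 4 and 5

**Lemma 3.** *Let $P$ be Markov to a DAG $\mathcal H$. If randomized networks $K_V$ satisfy $\mathbb E_P\,d\big(P(V\mid\mathrm{Pa}_{\mathcal H}(V)),K_V(\mathrm{Pa}_{\mathcal H}(V))\big)\le\varepsilon$ for all $V$, the NCM that they form is within distance $n\varepsilon$ of $P$.*

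*Proof.* Couple the two processes optimally, one variable at a time in topological order. Each variable is the first disagreement with probability at most $\varepsilon$. ∎

**Proof of Theorem 4.** The second claim follows from Thm. 2. Suppose OWF fails and $\mathcal G,\mathcal H$ are Markov equivalent. It suffices to show that the law $Q$ of a polynomial-size NCM on $\mathcal G$ fits $\mathcal H$. This law is Markov to $\mathcal H$. For each $V$, apply Fact 1 to the map from the full noise vector to the values of $\mathrm{Pa}_{\mathcal H}(V)$. Let $K_V$ run the inverter, evaluate the original NCM on the result, and output $V$. Lemma 3 applies with $\varepsilon=\lambda^{-c}$ for any $c$. ∎

**Proof of Theorem 5, necessity.** Let $P$ be Markov to $\mathcal E$ and fit every DAG of $\mathcal S$. Let $\mathcal H$ have the property in Def. 4. Fix $V$, let $\mathbf D$ be its descendants in $\mathcal H$, and put $\mathbf N=\mathbf V\setminus\mathbf D$. Choose $\mathcal G\in\mathcal S$ in which $\mathbf N$ is ancestral, and a polynomial-size NCM on $\mathcal G$ with law $Q$ within $\varepsilon=\lambda^{-c}$ of $P$.

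To sample $Q(V\mid\mathbf N)$, run the networks of $V$ and its $\mathcal G$-ancestors in $\mathbf D$. Any $A\in\mathbf N$ that they read has a directed path to $V$ in $\mathcal G$ with interior in $\mathbf D$. This interior misses $\mathrm{Pa}_{\mathcal H}(V)$. But $\mathrm{Pa}_{\mathcal H}(V)$ d-separates $V$ from the rest of $\mathbf N$ in $\mathcal H$, and hence in $\mathcal G$. So $A\in\mathrm{Pa}_{\mathcal H}(V)$.

The sampler is therefore a network $K_V$ with inputs $\mathrm{Pa}_{\mathcal H}(V)$. The laws $P(\mathbf N,V)$ and $P(\mathbf N)K_V$ are both within $\varepsilon$ of $Q(\mathbf N)K_V$, and $P(V\mid\mathbf N)=P(V\mid\mathrm{Pa}_{\mathcal H}(V))$. Lemma 3 applies with $2\varepsilon$, so $P$ fits $\mathcal H$. ∎

**Proof of Theorem 5, sufficiency.** Let $\mathcal S$ be closed and fix $\mathcal H\in\mathcal E\setminus\mathcal S$. There is a variable $V$, with $\mathcal H$-descendants $\mathbf D$, such that every $\mathcal G\in\mathcal S$ has an edge $D\to A$ with $D\in\mathbf D$ and $A\notin\mathbf D$. Let $\mathbf T$ be the chain component of $V$, and set

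$$\mathbf C=\mathbf D\cap\mathbf T,\qquad\mathbf B=\mathrm{Pa}_{\mathcal H}(V)\cap\mathbf T .$$

By Fact 3, $\mathbf C$ is connected and $\mathbf B$ is a clique.

*Each such edge runs from $\mathbf C$ to $\mathbf B$.* The edge is reversed in $\mathcal H$, so it lies in a chain component $\mathbf T'$. Suppose $\mathbf T'\ne\mathbf T$. A directed $\mathcal H$-path from $V$ to $D$ enters $\mathbf T'$ from a vertex that, by Fact 3, is a parent of all of $\mathbf T'$. This puts $A$ in $\mathbf D$, a contradiction. So $D\in\mathbf C$ and $A\in\mathbf T\setminus\mathbf C$.

In $\mathcal H$, the vertex $A$ is a source of the connected set $\mathbf C\cup\{A\}$. By uniqueness of the source, $V$ has a parent in this set, which can only be $A$. Hence $A\in\mathbf B$. In particular, $\mathbf B$ is nonempty.

*The distribution $\Gamma_{\mathcal H}$.* Let $f$ be one-way and $x$ uniform. Every member of $\mathbf C$ holds $x$. The members of $\mathbf B$ hold uniform strings, conditioned on their XOR being $f(x)$. All other variables hold a constant.

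Every $\mathcal G\in\mathcal S$ generates $\Gamma_{\mathcal H}$ in polynomial size, as follows. The source of $\mathbf C$ draws $x$, and each other member copies it from a parent in $\mathbf C$. Let $B^*$ be the last vertex of the clique $\mathbf B$ in $\mathcal G$. The other members of $\mathbf B$ draw uniform strings. The vertex $B^*$ has a parent in $\mathbf C$. Otherwise it would be the unique source of the connected set $\mathbf C\cup\{B^*\}$, hence an ancestor of $D$, and the edge $D\to A$ would close a cycle. So $B^*$ sees $x$ and the other strings, and computes the remaining one. Since $\mathcal S$ is nonempty, $\Gamma_{\mathcal H}$ is Markov to $\mathcal E$.

*The distribution $P$.* Let $P_0$ be Markov and faithful to $\mathcal E$ on fixed finite domains; such a distribution exists [16]. Let $P$ concatenate, variable by variable, independent samples of $P_0$ and of each $\Gamma_{\mathcal H}$ with $\mathcal H\in\mathcal E\setminus\mathcal S$. Conditional mutual information adds over independent factors, so $P$ is Markov and faithful to $\mathcal E$. It fits every $\mathcal G\in\mathcal S$, after the tables of $P_0$ are rounded to $\lambda$ bits.

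Finally, take $\mathcal H\in\mathcal E\setminus\mathcal S$, with its $V$ and $\mathbf B$, and a polynomial-size NCM on $\mathcal H$ with law $Q$. Call an outcome *valid* if, in the coordinates of $\Gamma_{\mathcal H}$, the variable $V$ holds a preimage of the XOR of the strings of $\mathbf B$. Let $\kappa$ be the probability that $C_V$ produces such a preimage, as a function of its parent values.

No $\mathcal H$-parent of $V$ lies in $\mathbf C$. Under $P$, the parent values can therefore be generated from $f(x)$ alone in polynomial size, up to negligible error. So $\nu=\mathbb E_P\,\kappa$ is negligible. The event that the outcome is valid and $\kappa\le\sqrt\nu$ has probability at least $1-\sqrt\nu$ under $P$. Under $Q$ it has probability at most $\sqrt\nu$, because the noise of $V$ is independent of its parents. Hence $P$ is $1$-far from $\mathcal H$. ∎
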